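# Tight Round–Communication Tradeoffs for Exact Economic Dispatch by Randomized Consensus With Piecewise Analytic Messages

Claude

*Autonomous unpublished manuscript*

***Abstract*—Finite-time algorithms for economic dispatch with capacity limits often call a consensus protocol repeatedly. This paper determines how far randomization and parallel calls can shorten such algorithms. The $N$ generators communicate only through network-wide sums and maxima of real messages, each piecewise analytic in the sender's linear cost coefficient. They must find the exact optimum, with a fixed probability $\sigma\in(0,1)$, on every real-valued instance. For any fixed number $r$ of rounds, $\Theta(N^{1/\lceil r/2\rceil})$ scalar consensus calls are necessary and sufficient. In particular, two rounds need as many calls, in order, as publishing all the data. With $k\le N$ calls per round, the optimal number of rounds is $\Theta(\log N/\log(k+1))$. The lower bounds already hold for projection onto the simplex, and they fail there if "analytic" is replaced by "$C^\infty$".**

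***Index Terms*—Economic dispatch, finite-time consensus, lower bounds, randomized algorithms, round elimination.**

## I. Introduction

In the economic dispatch problem, $N$ generators with private costs and limits share a known demand $d$:

$$\min_x\sum_{i=1}^N(a_ix_i^2+b_ix_i)\quad\text{subject to}\quad\sum_{i=1}^Nx_i=d,\quad x_i^{\min}\le x_i\le x_i^{\max}. \tag{1}$$

Here $a_i>0$, and the problem is assumed feasible. Without the limits, two network-wide sums determine the optimal price, so one round of finite-time average consensus solves (1).

To handle the limits, Feng, Hu, and Cassandras [1, Algorithm 1] fix the generators that violate them, correct the price by averaging two auxiliary variables, and repeat. Related designs appear in [2] and [3], and the underlying variable-fixing method goes back to [4]. Each repetition costs a full consensus settling time, and the usual termination argument allows order $N$ repetitions. Random pivots reduce this number, as is known for quadratic knapsack problems [5] and for gossip-based selection [6]. We ask where such improvements must stop.

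Existing lower bounds do not settle this question. The bound for distributed selection in [7] treats data as indivisible items, and the bound for linear programming in [8] counts bits. A real consensus value, however, mixes all the data and carries arbitrarily many bits. For real messages, two-party bounds are known for smooth deterministic protocols [9] and polynomial randomized protocols [10]. Closest to our model, [11] shows that computing a maximum from one deterministic round of continuous sums requires $N$ sums. Adaptivity and randomness can defeat dimension arguments of this kind: logarithmically many adaptive continuous measurements, or a single random one, locate a vector to any prescribed accuracy [12].

This paper considers adaptive randomized schemes that use sum- and max-consensus on piecewise analytic messages. Suppose that such a scheme is exact with probability at least $\sigma>0$ on every instance. The contributions are as follows.

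1) With $r$ rounds and $m=\lceil r/2\rceil$, the scheme needs at least $\frac{\sigma}{6m}(N/2)^{1/m}$ scalar calls (Theorem 1).

2) With at most $k$ calls per round and fixed $\sigma$, it needs $\Omega(\log N/\log(k+1))$ rounds (Theorem 2).

3) For fixed $\sigma<1$, the first bound is tight in order for each fixed $r$, and the second for all $k\le N$. The matching algorithm is a routine adaptation of random pivoting [5]–[7]. The new results are the lower bounds.

The proofs follow the round elimination pattern of [13] and [14]. That method bounds the number of bits in the first message. Here, random data of other generators instead make the first round statistically almost independent of an embedded smaller instance. We also use the sampling argument of [15].

Organization: Section II proves a lemma on random sums, and Section III defines the model. Section IV treats a prescribed number of rounds. Section V treats a prescribed number of calls per round and gives the matching algorithm. Section VI contains two examples, and Section VII concludes.

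## II. Preliminaries

### A. Notation

Write $(t)_+=\max\{t,0\}$, and let $d_{\rm TV}$ denote total variation distance between laws. Maxima and inequalities of vectors are componentwise, and an empty maximum is $-\infty$.

A function of one real variable is *piecewise analytic* if it is real analytic on an open subset of full measure. A nonzero analytic function on a connected open set vanishes only on a null set. Hence, an analytic matrix function on such a set attains its largest rank on an open subset of full measure.

Conditional laws are regular conditional distributions, sampled by Borel functions of additional uniform variables. The events concerning analyticity below are universally measurable, and are replaced by Borel events up to null sets.

### B. Translation of Random Sums

*Lemma 1:* Let $F(u)=\sum_{j\in A}\Phi_j(u_j)$, where $A$ is finite and the vector-valued maps $\Phi_j$ are piecewise analytic. Let the random vector $u$ have a density. Suppose that a fixed subspace $V$ lies in $\operatorname{span}\{\Phi_j'(u_j):j\in A\}$ almost surely. Then

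$$d_{\rm TV}\big(F(u)+v,\;F(u)\big)\to0\quad\text{as }v\to0\text{ in }V. \tag{2}$$

*Proof:* The map $F$ is analytic on an open set of full measure. Identify $V$ with a basis matrix. On each component of this set, $DF$ and $[DF\ \ V]$ attain their largest ranks on an open subset of full measure. These two ranks agree on every component of positive probability. Thus, $u$ lies almost surely in an open set $O$ on which $DF$ has locally constant rank and a range containing $V$. The pseudoinverse $DF^+$ is smooth on $O$.

Suppose first that the density is continuous with compact support in $O$. For small $v\in V$, the time-one map $T_v$ of $\dot u=DF(u)^+v$ is defined near this support and satisfies $F\circ T_v=F+v$. It tends to the identity in $C^1$ as $v\to0$. By change of variables, $d_{\rm TV}(T_vu,u)\to0$, which gives (2). Every density on $O$ is an $L^1$ limit of such densities, so (2) holds in general. ∎

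## III. Problem Formulation

A *scheme* runs in rounds and has shared random coins with an arbitrary distribution. A round consists of parallel *calls*. In each call, every agent forms a real message from its own data, the coins, and the results of earlier rounds, called the *history*. All agents then learn either the sum or the maximum of the messages. The number and types of the calls may depend on the coins and the history. Finally, each agent computes $x_i$ from its data, the coins, and the history.

The *size* $q$ bounds the total number of calls, and the *width* $k$ bounds the number in each round. Agents may use their identities and know $N$. Private coins are a special case of shared coins.

*Assumption 1:* All maps of the scheme are Borel. Each message of agent $i$ is piecewise analytic in $b_i$ when its other arguments are fixed.

**Problem 1.** *Consensus Complexity of Exact Dispatch:* Under Assumption 1, determine the rounds, size, and width needed to return the optimizer of (1) with probability at least $\sigma$ on every instance.

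*Remark 1:* Assumption 1 permits comparisons, saturation, rounding, exponentials, and fractional powers. It places no bound on degrees or on the number of pieces, and requires no continuity in the history. Algorithm 1 of [1] is a scheme of constant width. The model excludes protocols that use neighbors' transient values for other purposes, such as continuously running dual flows.

The lower bounds use only the instances

$$a_i=\tfrac12,\quad 0\le x_i\le1,\quad d=1,\quad b_N=0,\quad b_i=1+z_i\ \ (i<N), \tag{3}$$

where $z\in[-1,1]^{N-1}$. These are projections onto the simplex.

For integers $n,p\ge1$, let $\mathsf P(n,p)$ be the following task. There are $n$ agents with data $z_i\in[-1,1]$. They must output, as a function of the coins and the history, the unique root $\lambda_p(z)\in[-1,0]$ of

$$p\lambda+\sum_{i=1}^n(\lambda-z_i)_+=0. \tag{4}$$

The *reliability* of a scheme is the infimum over $z$ of its probability of success.

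The optimizer of (3) has $x_i=(\lambda_1(z)-z_i)_+$ for $i<N$ and $x_N=1+\lambda_1(z)$. Since generator $N$ has fixed data, a dispatch scheme solves $\mathsf P(N-1,1)$. Setting surplus data equal to $1$, it also solves $\mathsf P(n,1)$ for every $n<N$.

For the induction, we allow a scheme a *preview*. Before its first round, the data of a set $E$ of agents, chosen from the coins alone, are added to the history at no cost. The preview has *rate* $\beta$ if $\Pr(i\in E)\le\beta$ for every $i$.

*Lemma 2:* Suppose that the output of a scheme for $\mathsf P(n,p)$ does not depend on $z$ on an event $\Omega$ determined by the coins. Then its reliability is at most $1-\Pr(\Omega)$.

*Proof:* The function $\lambda_p$ takes infinitely many values $\lambda$. The events $\Omega\cap\{\text{output}=\lambda\}$ are disjoint, so their probabilities have infimum zero. ∎

## IV. Dispatch With a Prescribed Number of Rounds

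### A. Embedding a Smaller Instance

Let $\Pi$ be a scheme for $\mathsf P(n+h+1,p)$ with reliability at least $\sigma$. Assign roles to its agents: $n$ numbered *carriers*, a set $H$ of $h$ *bystanders*, and one *anchor*. Choose a center $c$ in

$$I=\Big(-\frac1{2(p+1)}-\frac1{8(p+h+1)},\ -\frac1{2(p+1)}\Big).$$

Give the bystanders data $u_j\ne c$, with those below $c$ lying in $I$, and let $\ell$ be the number below $c$. For $z\in[-1,1]^n$ and $0<\delta<1/8$, give the other agents the data

$$\text{carrier }i:\ \ c+\delta z_i,\qquad \text{anchor}:\ \ (p+1)c+\sum_{j\in H}(c-u_j)_+. \tag{5}$$

We have $(p+1)c\ge-5/8$ and $pc\le-1/4$, and the sum in (5) is at most $1/8$. Hence, the anchor's datum lies in $[-1,c-1/8]$.

Suppose that $\delta<\min_j|u_j-c|$ and $|t|\le1$. At $\lambda=c+\delta t$, the left side of (4) for the large instance equals

$$\delta\Big[(p+1+\ell)t+\sum_{i=1}^n(t-z_i)_+\Big].$$

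The root of the large instance is therefore

$$c+\delta\lambda_{p+1+\ell}(z). \tag{6}$$

Now draw the roles, $c$, and $u$ from new shared coins, independently of the coins of $\Pi$, in such a way that $\ell$ is constant. In the *plain simulation*, $n$ agents play the carriers and compute all other messages locally. They convert the output $\hat\lambda$ of $\Pi$ to $(\hat\lambda-c)/\delta$.

The embedded input is independent of the coins of $\Pi$, so $\Pi$ solves it with probability at least $\sigma$. By (6), the plain simulation solves $\mathsf P(n,p+1+\ell)$ with reliability at least $\sigma-o(1)$ as $\delta\to0$.

### B. Eliminating One Round

Write $\Phi_j$ for the vector of first-round messages of agent $j$ that are summed, and $\Psi_j$ for those that are maximized. Both are regarded as functions of that agent's datum.

Let $\theta$ be a random variable, not depending on $z$ or $\delta$, that determines the following:

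- the coins of $\Pi$, the roles, and $c$;
- a set $A$ of bystanders above $c$, and the data of the bystanders outside $A$;
- a set $S$ of carriers.

*Lemma 3:* Fix a value of $\theta$ for which $\Pi$ has at least one round and previews only agents of $H\setminus A$. The maps $\Phi_j,\Psi_j$ are then determined. Suppose that, conditionally on $\theta$:

a) the vector $u_A$ has a density;

b) for $i\in S$, the map $\Phi_i$ is analytic near $c$, and almost surely $\Phi_i'(t)\in\operatorname{span}\{\Phi_j'(u_j):j\in A\}$ for all $t$ near $c$;

c) the vector $\max_{j\in H\setminus A}\Psi_j(u_j)$ bounds $\Psi_j(u_j)$ almost surely for $j\in A$, and bounds $\Psi_i(t)$ for $i\in S$ and all $t$ near $c$.

Then there is a *deferred simulation* that previews the carriers outside $S$ and uses one round fewer. Its first round, if any, consists of the second-round calls of $\Pi$ and the first-round sums restricted to $S$. Its later rounds are those of $\Pi$. Given $\theta$, the total variation distance between its output and that of the plain simulation tends to zero as $\delta\to0$, uniformly in $z$.

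*Proof:* Put

$$F(u_A)=\sum_{j\in A}\Phi_j(u_j),\qquad v=\sum_{i\in S}\big(\Phi_i(c+\delta z_i)-\Phi_i(c)\big).$$

After the preview, the first-round messages of all agents outside $A\cup S$ are known. By c), they determine the first-round maxima when $\delta$ is small. The first-round sums equal a known vector plus $\xi=F(u_A)+v$. Let $\kappa(\cdot\mid w)$ be the law of $u_A$ given $\theta$ and $F(u_A)=w$.

The deferred simulation draws $\xi$ from the law of $F(u_A)$ given $\theta$, which needs no communication. It declares the corresponding first-round history. If $\Pi$ has only one round, this determines the output.

Otherwise, the carriers form their second-round messages from the declared history and aggregate them. In the same round, they compute $v$. They then draw $u_A$ from $\kappa(\cdot\mid\xi-v)$, using shared coins, and add the noncarriers' contributions to the second-round results. From there on they follow the plain simulation.

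In both simulations, $u_A$ given $\xi$ has law $\kappa(\cdot\mid\xi-v)$, and the output is the same function of $(\xi,u_A)$. The distance between the outputs is therefore at most $d_{\rm TV}(F(u_A)+v,F(u_A))$.

Let $V$ be the span of the vectors $\Phi_i'(t)$, $i\in S$, over a small interval around $c$. By analyticity, shrinking the interval does not change $V$. For small $\delta$ we have $v\in V$, and $v\to0$ uniformly in $z$. Conditions a) and b) allow us to apply Lemma 1. ∎

Both simulations have Borel maps and piecewise analytic messages, and neither increases the size. The convergence in Lemma 3 remains uniform in $z$ after averaging over $\theta$. To see this, apply dominated convergence along any sequence of pairs $(\delta,z)$ with $\delta\to0$.

*Lemma 4:* Let $\Pi$ solve $\mathsf P(n+h+1,p)$ with $r\ge1$ rounds, size $q$, preview rate $\beta$, and reliability at least $\sigma$. For every $\varepsilon>0$, there are an integer $p'\ge1$ and a scheme for $\mathsf P(n,p')$ with $r-1$ rounds, size $q$, preview rate $q/(h+1)$, and reliability at least

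$$\sigma-(n+1)\beta-\varepsilon.$$

*Proof:* Assign the roles uniformly at random, and draw $c$ and the $u_j$ independently and uniformly from $I$. Let $E$ be the preview set of $\Pi$. If $E\not\subseteq H$, the new scheme previews nothing and outputs $0$.

Suppose that $E\subseteq H$. For each first-round maximum, select the lowest-numbered agent of $H\setminus E$ among those with the largest message. Let $T$ be the set of selected agents, and define

$$A=\{j\in H\setminus(E\cup T):u_j>c\},\qquad W=\operatorname{span}\{\Phi_j'(u_j):j\in A\},$$

$$\mu=\max_{j\in H\setminus E}\Psi_j(u_j).$$

Call a carrier $i$ *hidden* if $\Phi_i'(c)\in W$ and $\Psi_i(c)\le\mu$, and let $S$ be the set of hidden carriers. The derivatives exist almost surely, because the maps depend only on the coins and $u_E$.

*Step 1: Few carriers are not hidden.* We claim that each carrier satisfies

$$\Pr(E\subseteq H\text{ and the carrier is not hidden})\le\frac q{h+1}. \tag{7}$$

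Let $i$ be the agent playing this carrier, and put $u_i=c$ and $K=H\cup\{i\}$. Given the coins, $K$, and $u_K$, the agent $i$ is uniform on $K$.

When $E\subseteq K$, these conditioning variables determine the first-round maps. They also determine a set $B\subseteq K\setminus E$, as follows. First, for each maximum, put into $B$ the lowest-numbered maximizer in $K\setminus E$. Next, scan the remaining agents of $K\setminus E$ in decreasing order of $u_j$. Put $j$ into $B$ whenever $\Phi_j'(u_j)$ is outside the span of the derivatives scanned earlier.

The first stage adds at most one agent per maximum, and the second at most one per sum. Thus $|B|\le q$.

Suppose that $E\subseteq H$ and $i\notin B$. Then the first stage selects exactly $T$, so $\Psi_i(c)\le\mu$. The agents scanned before $i$ are exactly those of $A$, so $\Phi_i'(c)\in W$. Hence $i$ is hidden, which proves (7).

*Step 2: Lemma 3 applies.* Let $\theta$ consist of the coins of $\Pi$, the roles, $c$, $T$, $A$, $S$, and $u_{H\setminus A}$. Specifying the finite sets restricts a product measure to an event. Hence, for almost every $\theta$, the vector $u_A$ has a conditional density. This is a).

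For b) and c), condition instead on the coins, the roles, and $u_H$. Then $c$ is uniform and $\mu$ is fixed. The space $W$ is constant on each of the finitely many intervals into which $u_H$ cuts $I$.

Consider the components of $\Phi_i'$ modulo $W$ and those of $\Psi_i-\mu$. For almost every $c$, each of these functions is analytic near $c$, and vanishes at $c$ only if it vanishes near $c$. Thus, the two conditions defining a hidden carrier almost surely persist near $c$. Since $\mu$ is attained on $T\subseteq H\setminus A$, both b) and c) hold for almost every $\theta$.

*Step 3: The slope is fixed.* Choose a value of $\ell$, of positive probability, conditionally on which (7) holds. By symmetry, the same value works for all carriers. Condition the embedding on this value, and put $p'=p+1+\ell$.

The embedding is still independent of the coins of $\Pi$, so $\Pr(E\not\subseteq H)\le(n+1)\beta$. Step 2 is unaffected because $\theta$ determines $\ell$. Use the deferred simulation whenever $E\subseteq H$. Its preview rate is given by (7), and a small enough $\delta$ gives the stated reliability. ∎

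### C. The Lower Bound

*Theorem 1:* Let $N\ge2$ and $r\ge1$. Under Assumption 1, suppose that a scheme with $r$ rounds and size $q$ solves every instance (3) with probability at least $\sigma>0$. Then

$$q\ge\frac{\sigma}{6m}\Big(\frac N2\Big)^{1/m},\qquad m=\lceil r/2\rceil. \tag{8}$$

*Proof:* Add an empty round if necessary, so that $r=2m$. Put $X=(N/2)^{1/m}$. Lemma 2 gives $q\ge1$, which proves (8) if $X<4$. Otherwise, let $M=\lfloor X/2\rfloor$, so that $M\ge2$ and $M\ge X/3$. Define

$$\nu_{2m}=2,\qquad \nu_{2j-1}=M\nu_{2j},\qquad \nu_{2j-2}=2\nu_{2j-1}\quad(1\le j\le m).$$

Then $\nu_0=2(2M)^m\le N$, $\nu_{j-1}-\nu_j\ge\nu_{j-1}/2$, and $\nu_{j-1}/\nu_{j+1}=2M$.

Start from the scheme for $\mathsf P(\nu_0-1,1)$, which has no preview. Apply Lemma 4 a total of $2m$ times, leaving $\nu_j-1$ agents after the $j$th application. The preview rate at that stage is

$$\beta_j=\frac q{\nu_{j-1}-\nu_j}\le\frac{2q}{\nu_{j-1}}.$$

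The first application loses at most $\varepsilon$ in reliability. For $1\le j<2m$, application $j+1$ loses at most $\nu_{j+1}\beta_j+\varepsilon\le q/M+\varepsilon$.

The final scheme has one agent and no rounds. By Lemma 2, its reliability is at most $\beta_{2m}\le q/M$. Letting $\varepsilon\to0$ gives $\sigma\le2mq/M$, and (8) follows. ∎

*Remark 2:* The preview explains the exponent. One elimination exposes on average $O(q)$ agents, and these must be avoided by the next embedding. A factor of order $q$ in the number of agents therefore pays for two rounds.

## V. Dispatch With a Prescribed Width

### A. The Lower Bound

For constant width, Theorem 1 gives only $\Omega(\log N/\log\log N)$ rounds, because deferred sums accumulate in the first round. The next proof shows that when these sums obstruct an elimination, their rank drops on average.

*Theorem 2:* Let $N\ge2$ and $k\ge1$. Under Assumption 1, suppose that a scheme with $r$ rounds and width $k$ solves every instance (3) with probability at least $\sigma$. Then

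$$4r+2\ge\sigma\Big\lfloor\frac{\log(N/2)}{3\log(k+1)}\Big\rfloor. \tag{9}$$

*Proof:* Consider schemes without preview whose number $R$ of rounds is a function of the coins. The first round may contain any finite number of sums and at most $k$ maxima. Later rounds have width $k$.

Let $\rho$ be the largest rank of the first-round vectors $(\Phi_j'(t_j))_j$ over points $t_j$ of analyticity, with $\rho=0$ if $R=0$. Define

$$Z=2R+\rho/k.$$

Initially, $Z\le2r+1$. A plain simulation preserves $R$ and does not increase $\rho$. Each of the two reductions below loses arbitrarily little reliability when its $\delta$ is small.

*Step 1: Removing the maxima.* Use the random embedding from the proof of Lemma 4 with $h=2kn$. Among one carrier and the bystanders, at most $k$ agents are the unique maximizer in some first-round maximum. By the exchangeability used for (7), this carrier violates $\Psi_i(c)\le\mu$ with probability at most $k/(h+1)$, given the coins.

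Thus, with probability at least $1/2$, all carriers satisfy this inequality at $c$, and hence almost surely near $c$. In that case, compute the first-round maxima from the noncarriers alone, and delete these calls from the plain simulation.

Fix $\ell$ by averaging. The resulting scheme has

$$\Pr(R\ge1\text{ and the first round has no maxima})\ge\tfrac12\Pr(R\ge1), \tag{10}$$

and $Z$ has not increased.

*Step 2: Lowering $Z$.* Suppose that there are $(k+1)n+1$ agents. Fix the anchor, and split the set $C$ of other agents into $k+1$ blocks of size $n$. Let the carriers be a uniformly random block $D$. Draw $c$ uniformly from $I$, and the bystanders' data independently and uniformly from $(c,c+\eta)$. Thus $\ell=0$.

Choose $\eta<1/8$ so that, except with probability $\varepsilon$, all $\Phi_j$ are analytic on $J=(c-\eta,c+\eta)$, and take $\delta<\eta$. Call an outcome of the old coins and $c$ *ready* if this analyticity holds, $R\ge1$, and the first round has no maxima.

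For a ready outcome and $Y\subseteq C$, let $\operatorname{rk}Y$ be the largest rank of $(\Phi_j'(t_j))_{j\in Y}$ with all $t_j\in J$. Almost every $(t_j)_{j\in C}$ attains all these ranks simultaneously. Hence, $\operatorname{rk}$ is the rank function of a family of vectors, and $\operatorname{rk}C\le\rho$.

Call $D$ *covered* if $\operatorname{rk}(C\setminus D)=\operatorname{rk}C$. The bystanders' derivatives then have rank $\operatorname{rk}C$ almost surely, so their span contains $\Phi_i'(t)$ for all $i\in D$ and $t\in J$. Lemma 3 therefore applies with $A=C\setminus D$ and $S=D$, and needs no preview.

Use the deferred simulation when the outcome is ready and $D$ is covered. This lowers $R$ by one and leaves a first round of rank at most $\operatorname{rk}D+k$. Otherwise, use the plain simulation, whose rank on a ready outcome is at most $\operatorname{rk}D$. On ready outcomes, it follows that

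$$\Delta Z\le-\mathbf 1\{D\text{ is covered}\}-\frac{\operatorname{rk}C-\operatorname{rk}D}{k}. \tag{11}$$

Let $f$ be the number of uncovered blocks. Delete the blocks other than $D$ from $C$ one at a time. Each uncovered block contains a vector outside the span of all other blocks, so deleting it lowers the rank. Therefore

$$\operatorname{rk}C-\operatorname{rk}D\ge f-\mathbf 1\{D\text{ is uncovered}\}.$$

The right side has mean $kf/(k+1)$ over $D$. The mean of (11) is thus at most

$$-\Big(1-\frac f{k+1}\Big)-\frac f{k+1}=-1.$$

On other outcomes, $\Delta Z\le0$. By (10), Step 1 followed by Step 2 lowers $\mathbb EZ$ by at least $\frac12\Pr(R\ge1)-\varepsilon$.

*Step 3: Iterating.* One pass through both steps divides the quantity "number of agents plus one" by at most $(2k+1)(k+1)\le(k+1)^3$. Let $L$ be the floor in (9). Choosing the sizes backward from one agent, we can make $L$ passes, with total reliability loss at most $\varepsilon$.

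By Lemma 2, the last scheme has $\Pr(R\ge1)\ge\sigma-\varepsilon$. Since $R$ never increases, the same holds for every earlier scheme. As $Z\ge0$,

$$L\Big(\frac{\sigma-\varepsilon}2-\varepsilon\Big)\le2r+1.$$

Letting $\varepsilon\to0$ proves (9). ∎

### B. A Matching Algorithm

For the general problem (1), define the *breakpoints* $\tau_i^-=2a_ix_i^{\min}+b_i$ and $\tau_i^+=2a_ix_i^{\max}+b_i$. Give them the weights $1/(2a_i)$ and $-1/(2a_i)$, respectively. The supply of generator $i$ at price $\lambda$ is

$$g_i(\lambda)=x_i^{\min}+\frac{(\lambda-\tau_i^-)_+-(\lambda-\tau_i^+)_+}{2a_i}.$$

The total supply $G=\sum_ig_i$ is continuous and nondecreasing. Any root $\lambda^*$ of $G=d$ gives the optimizer $x_i^*=g_i(\lambda^*)$.

The algorithm keeps an open interval $J$ containing all roots. The breakpoints in $J$ are *live*, and $n$ is their number, counted with multiplicity.

**Algorithm 1:** Dispatch in $2m-1$ Rounds With Parameter $s$.

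1. Set $J=\mathbb R$ and $n=2N$. Perform steps 2 and 3 a total of $m-1$ times, skipping them if $n=0$.
2. Form $s$ sums, including each live breakpoint in each sum independently with probability $1/n$. Call the results *pivots*.
3. Evaluate $G$ at the pivots, and count the live breakpoints in each open piece into which they cut $J$. Stop if a pivot is a root. Otherwise, replace $J$ by the piece containing the roots, and update $n$.
4. If $n>s$, report failure. Otherwise, on $J$,
$$G(\lambda)=\alpha_0+\alpha_1\lambda+\sum_{\tau\text{ live}}w_\tau(\lambda-\tau)_+,$$
where $w_\tau$ is the weight of $\tau$ and $\alpha_0,\alpha_1$ are sums of local terms. Compute $\alpha_0$, $\alpha_1$, and the moments $\sum_{\tau\text{ live}}w_\tau\tau^j$ for $0\le j<2s$. Recover $G$ on $J$ and solve $G=d$.

*Theorem 3:* Let $m\ge1$, $0<\varepsilon<1$, and $s=\lceil2e(N/\varepsilon)^{1/m}\rceil$. Algorithm 1 satisfies Assumption 1, uses only sums, and has at most $2m-1$ rounds and width at most $15(N/\varepsilon)^{1/m}$. On every feasible instance, it reports failure with probability at most $\varepsilon$ and otherwise returns the optimizer.

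*Proof:* The messages are piecewise polynomial in $b_i$, and the width is at most $2s+2\le15(N/\varepsilon)^{1/m}$. Two signed measures with at most $s$ atoms each and the same first $2s$ moments coincide, by the Vandermonde determinant. Hence, step 4 recovers $G$ on $J$.

In step 2, a given live breakpoint is the only term of a given sum with probability $n^{-1}(1-1/n)^{n-1}\ge1/(en)$. Fix a root $\lambda^*$, and order the live breakpoints on either side of it by distance. The $j$th remains live only if none of the first $j$ is a pivot, which has probability at most $\exp(-js/(en))$.

Summing over $j$ and both sides, the expected new value of $n$ is at most $2en/s$, where $n$ counts as zero after a stop. By Markov's inequality, failure has probability at most

$$\frac{2N}{s}\Big(\frac{2e}s\Big)^{m-1}\le N\Big(\frac{2e}s\Big)^m\le\varepsilon.\qquad∎$$

*Corollary 1:* Fix $\sigma\in(0,1)$ in Problem 1. As $N\to\infty$:

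1) for fixed $r\ge1$, the least size is $\Theta(N^{1/\lceil r/2\rceil})$;

2) uniformly for $1\le k\le N$, the least number of rounds at width $k$ is $\Theta(\log N/\log(k+1))$;

3) if $\log k/\log\log N\to\infty$ and $\log k/\log N\to0$, this number is $(2+o(1))\log N/\log k$.

*Proof:* Take $\varepsilon=1-\sigma$. Theorems 1 and 3 give 1).

For $k\ge30$, apply Theorem 3 with $m=\lceil\log(N/\varepsilon)/\log(k/15)\rceil$. For smaller $k$, split the rounds of the width-30 scheme. This gives the upper bounds in 2) and 3). Theorem 2 and $r\ge1$ give the lower bound in 2).

In 3), an optimal scheme has $m=\lceil r/2\rceil=O(\log N)$ and $q\le2mk$. By (8), $(N/2)^{1/m}\le12m^2k/\sigma=k^{1+o(1)}$, which is the required lower bound. ∎

## VI. Examples

**Case 1.** *Smooth Messages:* Theorems 1 and 2 fail if $C^\infty$ messages are allowed. We combine a digit encoding, as in [11], with a random shift, as in [12].

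For $\mathsf P(n,p)$, choose an open dense set $U\subset\mathbb R$ of measure less than $\varepsilon/n$, with components $U_1,U_2,\ldots$. Let $\chi_j$ be smooth, equal to $0$ to the left of $U_j$ and to $1$ to its right. Define

$$\varphi=\sum_{j\ge1}(n+2)^{-l_j}\chi_j,$$

where the positive integers $l_1<l_2<\cdots$ are so large that the $j$th term has $C^j$ norm at most $2^{-j}$. Then $\varphi\in C^\infty$.

Draw $\zeta$ uniformly from $(0,1)$, and compute the single sum $\sum_i\varphi(z_i+\zeta)$. With probability at least $1-\varepsilon$, no $z_i+\zeta$ lies in $U$. Digit $l_j$ of the sum in base $n+2$ then counts the shifted data to the right of $U_j$. All digits are at most $n$, so they are uniquely determined. Since $U$ is dense, these counts determine the multiset of the data, and hence $\lambda_p(z)$. One call therefore solves (3) exactly with probability at least $1-\varepsilon$.

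**Case 2.** *Two-Sided Variable Fixing:* The termination of Algorithm 1 in [1] does not by itself ensure optimality. Take three generators with $a_i=1/2$, $b_i=0$, and limits $[0,1]$, $[5,10]$, and $[0,10]$. Let $d=12$.

The unconstrained solution is $(4,4,4)$. As printed, that algorithm fixes both violators and stops at $(1,5,6)$, whereas the optimizer is $(1,5.5,5.5)$. Fixing only the side with the larger total violation, as in [4], restores exactness at constant width. By Corollary 1, randomization reduces the number of rounds at that width to order $\log N$, and no scheme under Assumption 1 does better.

## VII. Conclusion

For randomized exact dispatch by sum- and max-consensus with piecewise analytic messages, we have determined the optimal order of the size for each fixed number of rounds, and of the number of rounds for each width up to $N$. The hard instances contain nearly equal costs, at scales that depend on the scheme. The bounds therefore concern guarantees that are independent of the precision of the data. They do not cover approximate dispatch or general communication between neighbors.
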